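# Convergence of the regularized primal-dual central path under varying proximal terms: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Cuesta showed that the central path of a linear program still exists, is unique, and leads to a strictly complementary solution when a fixed quadratic term is added to the logarithmic barrier. Their theorem leaves out proximal regularizations, which are centered at the previous point and whose matrices $P_k$ may change at every step. Under their feasibility assumptions, we extend it to both regularizations together, for exactly computed central points and any nonincreasing barrier parameters tending to zero.

If the $P_k$ stay in a polytope of positive semidefinite matrices, the primal-dual sequence has finite length and converges to a strictly complementary solution. The matrices may be singular and unrelated to one another; every bounded sequence of nonnegative diagonal matrices qualifies. The condition is exact: any set of positive semidefinite matrices that lies in no such polytope produces a divergent sequence for some linear program with four additional variables.

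*Key words:* interior-point methods, primal-dual central path, dynamic regularization, variable metric proximal methods, strict complementarity

## 1. Introduction

We study the primal-dual pair of linear programs

$$
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has full row rank. Interior-point methods use two kinds of quadratic regularization of the primal problem. The first, proposed by Castro and Cuesta [4], replaces the logarithmic barrier by

$$
F(x)=\tfrac12x^TQx-\sum_{i=1}^n\ln x_i, \tag{2}
$$

with a fixed matrix $Q\succeq0$. (Semidefinite matrices are always symmetric here.) The second adds a proximal term $\frac12(x-\bar x)^TP(x-\bar x)$, centered at the current point $\bar x$. Setiono [17] used scalar matrices $P$. Altman and Gondzio [1] choose diagonal regularizations anew at each iteration, and Pougkakiotis and Gondzio [14] use dynamic non-diagonal ones.

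With both terms present, the barrier problem is

$$
\min\ c^Tx+\mu F(x)+\tfrac12(x-\bar x)^TP(x-\bar x)\quad\text{s. to}\quad Ax=b,\ x>0, \tag{3}
$$

and its KKT conditions are

$$
\begin{aligned}
Ax&=b,\\
A^Ty+z&=c+\mu Qx+P(x-\bar x),\\
x_iz_i&=\mu,\quad i=1,\dots,n,\\
(x,z)&>0.
\end{aligned} \tag{4}
$$

For $P=0$, the solutions $(x(\mu),y(\mu),z(\mu))$ form the regularized central path. The main theorem of Castro and Cuesta [3] states that, for diagonal $Q$, this path exists, is unique, and converges to a strictly complementary solution of (1). Proximal terms are set aside in [3] because they depend on the current point.

To include them, take $x^0\in\mathbb R^n$, numbers $\mu_k>0$ and matrices $P_k\succeq0$. For $k\ge1$ let $(x^k,y^k,z^k)$ solve (4) with

$$
(\mu,P,\bar x)=(\mu_k,P_k,x^{k-1}).
$$

We call this a *regularized central sequence*. When all $P_k=0$, it samples the path of [3].

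The closest earlier work concerns scalar $P_k$. Cominetti [8] coupled the proximal point algorithm with penalty schemes and proved primal convergence for sufficiently slow and sufficiently fast parameters. Alvarez and Cominetti [2] obtained primal and dual convergence for the exponential penalty. Regularized interior-point methods with scalar matrices are analyzed in [6, 15]. Convergence theorems for variable metrics, such as [5, 7, 10], use positive definite matrices and control their spectra or their variation.

The usual proof of strict complementarity goes back to Güler and Ye [11] and is the one adapted in [3]. It relies on a dual residual of order $\mu_k$. Here the residual $P_k(x^k-x^{k-1})$ need not have that order.

This paper determines exactly which sets of proximal matrices preserve the theorem of [3]. Call a set of matrices *polytopal* if it lies in the convex hull of finitely many positive semidefinite matrices. Under the feasibility assumptions of [3], for any $Q\succeq0$ and nonincreasing $\mu_k\to0$, we prove the following.

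- If $\{P_k\}$ is polytopal, the regularized central sequence has finite length and converges to a strictly complementary solution. Its dual part approaches the analytic center of the dual optimal set with error $O(\mu_{k-1})$ (Theorem 2). No lower bound on $P_k$, no relation between consecutive matrices, and no condition on the speed of $\mu_k$ are needed.
- If a set of positive semidefinite matrices is not polytopal, suitable choices of $\mu_k$ and of matrices from it give a divergent sequence. The linear program used has four further variables, on which the proximal term does not act (Theorem 3).

Bounded sets of diagonal or diagonally dominant positive semidefinite matrices are polytopal. Like [3], we treat exact solutions of the KKT conditions and primal regularization only. Inexact steps and the dual proximal terms of [1, 6, 14, 15] are not covered.

Three earlier ideas lie behind the proofs. Lemma 2 uses conformal decompositions in the sense of Rockafellar [16]. Lemma 3 is a nonlinear relative of the finite-length theorem of Güntürk and Thao [12] for relaxed projections onto finitely many subspaces. Finally, Forsgren and Sporre [9] proved that weighted projections are uniformly bounded over nonnegative combinations of finitely many semidefinite matrices; Lemma 4 is a converse of this kind of statement.

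Section 2 deals with existence and uniqueness, Section 3 with convergence, and Section 4 with divergence.

## 2. Existence and uniqueness of the regularized central sequence

We work under the following hypothesis.

**Assumption A.** The primal problem in (1) has an optimal solution and a feasible point $x>0$, and no $d\ne0$ satisfies

$$
d\ge0,\quad Ad=0,\quad c^Td=0,\quad Qd=0. \tag{5}
$$

The last requirement holds if the primal optimal set is bounded or if $Q\succ0$. In [3], both problems are feasible and some $(x,y,z)$ with $(x,z)>0$ satisfies the first two equations of (4) with $P=0$. This implies Assumption A, since (5) would give $0=c^Td=z^Td>0$.

Let $f(x)$ denote $c^Tx$ minus the optimal value, so that $f\ge0$ on the feasible set. Unmarked norms are Euclidean.

**Lemma 1.** *Under Assumption A there is a constant $C$ such that every feasible $x$ satisfies*

$$
\|x\|\le C\big(1+f(x)+\|Q^{1/2}x\|\big). \tag{6}
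$$

*For each $\mu>0$, the function $f+\mu F$ has compact level sets in $\{x>0:Ax=b\}$.*

*Proof.* If (6) fails, there are feasible points with $\|x^l\|>l\,(1+f(x^l)+\|Q^{1/2}x^l\|)$. Any limit point of $x^l/\|x^l\|$ then satisfies (5), a contradiction.

By (6), $f(x)+\frac\mu2x^TQx\ge\gamma\sum_ix_i-C'$ for some $\gamma>0$ and $C'$. The function $\gamma t-\mu\ln t$ is bounded below and tends to $+\infty$ as $t\to0$ or $t\to\infty$. This proves the second claim. □

**Theorem 1.** *Under Assumption A, system (4) has a unique solution for every $\mu>0$, $P\succeq0$ and $\bar x\in\mathbb R^n$, and this solution depends continuously on $\bar x$. Hence $x^0$, $(\mu_k)$ and $(P_k)$ determine a unique regularized central sequence.*

*Proof.* The proximal term is nonnegative, so (3) has a minimizer by Lemma 1. The objective has a positive definite Hessian. Thus the minimizer is unique and, by the implicit function theorem, continuous in $\bar x$. With $z_i=\mu/x_i$, system (4) is the necessary and sufficient optimality condition for (3). It determines $y$ because $A$ has full row rank. □

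## 3. Convergence of the regularized central sequence

Throughout this section Assumption A holds, $\mu_k$ is nonincreasing and tends to $0$, and $\{P_k\}$ is polytopal. Fix $\beta>0$ with $\|P_k\|\le\beta$. The letter $C$ denotes constants that may change from line to line. They may depend on the problem and on the sequence, but not on $k$.

Let $(\mathcal B,\mathcal N)$ be the Goldman–Tucker partition, and let $x^*$ be a primal optimal solution with $x^*_{\mathcal B}>0$. Statements about an empty index set are void. The dual optimal set consists of the feasible $(y,z)$ with $z_{\mathcal B}=0$, and it is bounded because the primal problem is strictly feasible. Let $(y^*,z^*)$ be its analytic center, the maximizer of $\sum_{i\in\mathcal N}\ln z_i$. Then $z^*_{\mathcal N}>0$, and $f(x)=x^Tz^*$ for feasible $x$.

Define

$$
V=\{d:Ad=0,\ d_{\mathcal N}=0\},\qquad
\Phi(x)=\tfrac12x^TQx-\sum_{i\in\mathcal B}\ln x_i\quad\text{on }\ \Omega=\{x\in\mathbb R^n:x_{\mathcal B}>0\},
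$$

and

$$
\begin{gathered}
\Delta^k=x^k-x^{k-1},\qquad r^k=P_k\Delta^k,\qquad \sigma^k=r^k+\mu_k\nabla\Phi(x^k),\\
\delta_k=\mu_{k-1}-\mu_k,\qquad \rho_k=\mu_k+\|r^k\|.
\end{gathered}
$$

For every $d$ with $Ad=0$, system (4) gives

$$
(z^k-z^*)^Td=(r^k+\mu_kQx^k)^Td. \tag{7}
$$

Since $z_i^k=\mu_k/x_i^k$ and $z^*_{\mathcal B}=0$, this can also be written as

$$
(z^k_{\mathcal N}-z^*_{\mathcal N})^Td_{\mathcal N}=(\sigma^k)^Td. \tag{8}
$$

The first two propositions use only the boundedness of the matrices $P_k$.

**Proposition 1.** *The values $f(x^k)$ are bounded, and for $k\ge1$*

$$
\sum_{j>k}\|r^j\|^2\le2\beta\big(f(x^k)+\mu_kF(x^k)+C\mu_k\big). \tag{9}
$$

*In particular, $\rho_k\to0$.*

*Proof.* Put $\varphi_k=f+\mu_kF$. For $k\ge2$ we have $A\Delta^k=0$, so $(\nabla\varphi_k(x^k)+r^k)^T\Delta^k=0$. Convexity and $\|r^k\|^2\le\beta\,(r^k)^T\Delta^k$ give

$$
\varphi_k(x^k)+\|r^k\|^2/\beta\le\varphi_k(x^{k-1}). \tag{10}
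$$

By Lemma 1 we can choose a constant $C_0$ such that $G=F+f/(2\mu_1)+C_0$ is nonnegative at strictly feasible points. Put $\theta_k=1-\mu_k/(2\mu_1)\in[\frac12,1)$ and $\nu_k=\mu_k/\theta_k$. Then $\nu_k$ is nonincreasing, $\nu_k\le2\mu_k$, and $\varphi_k$ equals $\theta_k(f+\nu_kG)$ up to an additive constant.

Let $E_k=f(x^k)+\nu_kG(x^k)\ge0$. By (10),

$$
E_k+\|r^k\|^2/\beta\le f(x^{k-1})+\nu_kG(x^{k-1})\le E_{k-1}.
$$

Hence $f(x^k)\le E_1$ and $\sum_{j>k}\|r^j\|^2\le\beta E_k$. Finally, $E_k\le2f(x^k)+2\mu_k(F(x^k)+C_0)$. □

**Proposition 2.** *For all large $k$,*

$$
\mu_k\|Q^{1/2}x^k\|+\|\sigma^k\|+\|z^k-z^*\|\le C\rho_k, \tag{11}
$$

$$
\|z^k_{\mathcal N}-z^{k-1}_{\mathcal N}\|\le C\|\sigma^k-\sigma^{k-1}\|,\qquad
\|\Delta^k_{\mathcal N}\|\le C\big(\delta_k+\mu_k\|\sigma^k-\sigma^{k-1}\|\big). \tag{12}
$$

*In particular, $x_i^k/\mu_k\to1/z_i^*$ for $i\in\mathcal N$, and $x_i^k\ge\mu_k/(C\rho_k)$ for $i\in\mathcal B$.*

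*Proof.* Let $\hat x$ be feasible with $\hat x\le x^k$. Taking $d=x^*-\hat x$ in (7), and using $\hat x^Tz^k\le n\mu_k$ and $\hat x^Tz^*\ge0$, we get

$$
0\le(x^*)^Tz^k\le n\mu_k+(r^k+\mu_kQx^k)^T(x^*-\hat x). \tag{13}
$$

First take $\hat x=x^k$ and put $a=\|Q^{1/2}x^k\|$. By (6) and Proposition 1, $\|x^k\|\le C(1+a)$. So (13) gives $\mu_ka^2\le C\rho_k(1+a)$. Since $\mu_k\le\rho_k$, it follows that $\mu_k(1+a)^2\le C\rho_k(1+a)$, and therefore $\mu_ka\le C\rho_k$.

Next write $x^k$ as a convex combination $\hat x$ of vertices plus a nonnegative recession direction. These points $\hat x$ are bounded, so (13) gives $\|z^k_{\mathcal B}\|\le C\rho_k$. Consequently $\|\sigma^k\|\le C\rho_k\to0$.

Let $L=\{d_{\mathcal N}:Ad=0\}$, and fix a linear map $T:L\to\ker A$ with $(Tu)_{\mathcal N}=u$. For $i\in\mathcal N$ put $u_i^k=1/z_i^k$ and $u^*_i=1/z_i^*$. Then $u^k=(x^k-x^*)_{\mathcal N}/\mu_k\in L$.

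Also $u^*\in L$. Indeed, if $w\in L^\perp$, its extension by zeros lies in the range of $A^T$. So $z^*$ can be moved a little in either sense along this vector without leaving the dual optimal set. The definition of the analytic center then gives $w^Tu^*=0$.

Taking $d=T(u^*-u^k)$ in (8) yields

$$
\sum_{i\in\mathcal N}\frac{(u_i^k-u_i^*)^2}{u_i^ku_i^*}\le\|T\|\,\|\sigma^k\|\,\|u^k-u^*\|.
$$

Thus $\|u^k-u^*\|\le C\|\sigma^k\|\,\|u^k\|$. Since $\sigma^k\to0$, the vectors $u^k$ are bounded and $\|u^k-u^*\|\le C\rho_k$. As $u^*>0$, this completes (11).

Now subtract the identities (8) for $k$ and $k-1$, and take $d=T(u^{k-1}-u^k)$. The same computation gives $\|u^k-u^{k-1}\|\le C\|\sigma^k-\sigma^{k-1}\|$. This proves (12), because $\Delta^k_{\mathcal N}=\mu_k(u^k-u^{k-1})-\delta_ku^{k-1}$. □

It remains to control the motion parallel to the primal optimal face. The next lemma is the only place where the polytope is used. It splits each step into a part controlled by (12) and moves that decrease the fixed function $\Phi$ along finitely many possible directions.

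**Lemma 2.** *There is a finite set $\mathcal G\subset V$ of unit vectors such that every step with $k\ge2$ can be written as*

$$
\Delta^k=d^k+\sum_{l=1}^s\alpha_lg_l,\qquad \alpha_l>0,\quad g_l\in\mathcal G,\quad s\ge0,
$$

*with the following properties.*

1. *$\|d^k\|\le C\|\Delta^k_{\mathcal N}\|$.*
2. *The points $x^{k,0}=x^{k-1}+d^k$ and $x^{k,l}=x^{k,l-1}+\alpha_lg_l$ lie coordinatewise between $x^{k-1}$ and $x^k$, and $\nabla\Phi(x^{k,l})^Tg_l\le0$ for $l\ge1$. In particular, $\Phi(x^k)\le\Phi(x^{k-1}+d^k)$.*
3. *$\|r^k\|\le C\big(\|d^k\|+\mu_k\|\nabla\Phi(x^k)\|\big)$.*

*Proof.* Diagonalize $Q$ and the vertices of a polytope of positive semidefinite matrices containing $\{P_k\}$. This gives unit vectors $v_1,\dots,v_J$ such that $Q$ and all $P_k$ are nonnegative combinations of the matrices $v_jv_j^T$. Include the coordinate vectors among the $v_j$. Then $\nabla^2\Phi(x)$ is also such a combination for every $x\in\Omega$.

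For each choice of signs $\epsilon_j=\pm1$, the cone

$$
\{d:\ Ad=0,\ \epsilon_jv_j^Td\ge0\ \text{ for all }j\}
$$

is polyhedral and pointed. Let $\mathcal G_0$ be the finite set of unit generators of the extreme rays of all these cones, and let $\mathcal G=\mathcal G_0\cap V$. Write $\Delta^k$ as a positive combination of generators of one cone that contains it. Let $d^k$ be the sum of the terms whose generators are not in $V$.

There is no cancellation in any coordinate of this sum. Hence the points $x^{k,l}$ lie between $x^{k-1}$ and $x^k$. Property 1 follows for the same reason, since $\|g_{\mathcal N}\|_1$ has a positive lower bound on $\mathcal G_0\setminus V$.

Write $P_k=\sum_jp_jv_jv_j^T$, where $0\le p_j\le\operatorname{tr}P_k\le n\beta$. Taking $d=g_l$ in (8) gives

$$
-\mu_k\nabla\Phi(x^k)^Tg_l=(r^k)^Tg_l=\sum_jp_j\,|v_j^T\Delta^k|\,|v_j^Tg_l|\ge0. \tag{14}
$$

The vectors $g_l$ and $x^k-x^{k,l}$ belong to the same cone, so $g_l^T\nabla^2\Phi(x)(x^k-x^{k,l})\ge0$ for all $x\in\Omega$. Integrating from $x^{k,l}$ to $x^k$ shows that

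$$
\nabla\Phi(x^{k,l})^Tg_l\le\nabla\Phi(x^k)^Tg_l\le0.
$$

By convexity $\Phi(x^{k,l})\le\Phi(x^{k,l-1})$, and property 2 follows.

Finally, $\|r^k\|\le\sum_jp_j|v_j^T\Delta^k|$. If $v_j^Tg_l\ne0$ for some $l$, then (14) and the finiteness of $\mathcal G$ bound the $j$th term by $C\mu_k\|\nabla\Phi(x^k)\|$. Otherwise $v_j^T\Delta^k=v_j^Td^k$, and the term is at most $n\beta\|d^k\|$. This proves property 3. □

We can now keep the variables in $\mathcal B$ away from zero.

**Proposition 3.** *The points $x^k$, $k\ge1$, lie in a compact box $K\subset\Omega$.*

*Proof.* By Proposition 2 and Lemma 2, $\|d^k\|\le C\mu_{k-1}$, while $x_i^{k-1}\ge\mu_{k-1}/(C\rho_{k-1})$ for $i\in\mathcal B$. Since $\rho_k\to0$, for large $k$ we have $\|d^k\|\le1$ and $|d_i^k|\le x_i^{k-1}/2$ for $i\in\mathcal B$. Together with (11), this gives $\|\nabla\Phi\|\le C\rho_{k-1}/\mu_{k-1}$ on the segment from $x^{k-1}$ to $x^{k-1}+d^k$.

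Lemma 2, (11) and (12) also give $\|d^k\|\le C(\delta_k+\mu_k(\rho_k+\rho_{k-1}))$. By property 2 of Lemma 2,

$$
\Phi(x^k)-\Phi(x^{k-1})\le C\Big(\rho_{k-1}\frac{\delta_k}{\mu_{k-1}}+\rho_{k-1}^2+\rho_k^2\Big). \tag{15}
$$

Fix $k_0\ge2$ such that (11) and (15) hold for $k\ge k_0$. The right side of (15) is bounded.

Call $k\ge k_0$ *quiet* if $\|r^k\|\le\mu_k$. At a quiet index, Proposition 2 bounds $\|Q^{1/2}x^k\|$ above and $x^k_{\mathcal B}$ away from zero, so $\Phi(x^k)\le C$. At any other index, $\rho_k\le2\|r^k\|$.

Given $k$, sum (15) starting from the last quiet index not exceeding $k$, or from $k_0$ if there is none. The first increment is bounded, and the others involve no quiet index. Since $\sum_j\|r^j\|^2<\infty$, we obtain

$$
\Phi(x^k)\le C+C\sum_{j=k_0+1}^k\|r^{j-1}\|\frac{\delta_j}{\mu_{j-1}}. \tag{16}
$$

We use (16) twice. First, $r^j$ is bounded and $\delta_j/\mu_{j-1}\le\ln(\mu_{j-1}/\mu_j)$, so $\Phi(x^k)\le C\ln(1/\mu_k)$ for large $k$. Since $x_i^k/\mu_k\to1/z_i^*$ for $i\in\mathcal N$, we also have $F(x^k)\le C\ln(1/\mu_k)$ and $f(x^k)\le C\mu_k$. Then (9) gives $\|r^{k+1}\|^2\le C\mu_k\ln(1/\mu_k)$ for large $k$, and hence $\|r^{k+1}\|\le C\mu_k^{1/3}$.

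Second, since $\delta_j/\mu_{j-1}\le1$,

$$
\sum_{j\ge3}\mu_{j-2}^{1/3}\frac{\delta_j}{\mu_{j-1}}
\le\sum_{j\ge3}\big(\mu_{j-2}^{1/3}-\mu_{j-1}^{1/3}\big)+\sum_{j\ge3}\mu_{j-1}^{-2/3}\delta_j
\le\mu_1^{1/3}+\int_0^{\mu_1}t^{-2/3}\,dt<\infty.
$$

Thus (16) shows that $\Phi(x^k)$ is bounded above.

With $a=\|Q^{1/2}x^k\|$, this bound and (6) give $a^2/2\le C+n\ln(1+a)$. So $a$ is bounded, and therefore so is $x^k$. The upper bound on $\Phi$ now keeps $x^k_{\mathcal B}$ away from zero. □

The decrease of $\Phi$ does not bound the length of a move, since the slope may be very small. The next lemma constructs a function that decreases at unit rate instead. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

**Lemma 3.** *For every subspace $U\subset V$ and $x\in\Omega$, the function $\Phi$ has a unique minimizer $\chi_U(x)$ on $(x+U)\cap\Omega$, and $\chi_U$ is smooth. Moreover, given a compact convex set $K\subset\Omega$ and a finite set $\mathcal G\subset V$ of unit vectors, there is a Lipschitz function $W\ge0$ on $K$ such that*

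$$
W(x+\alpha g)\le W(x)-\alpha \tag{17}
$$

*whenever $g\in\mathcal G$, $\alpha>0$, both $x$ and $x+\alpha g$ are in $K$, and $\nabla\Phi(x+\alpha g)^Tg\le0$.*

*Proof.* Every $d\in V$ has $c^Td=d^Tz^*=0$. By Assumption A, a nonzero $d\in V$ with $d\ge0$ therefore has $Qd\ne0$. It follows that $\Phi\to+\infty$ at infinity in $(x+U)\cap\Omega$, as it does at the relative boundary of this set. The Hessian of $\Phi$ is positive definite on $V$. So $\chi_U(x)$ exists, is unique, and is smooth by the implicit function theorem.

Put $\xi=x-\chi_U(x)\in U$ and

$$
D_U(x)=\big(\Phi(x)-\Phi(\chi_U(x))\big)^{1/2}.
$$

Taylor's formula with integral remainder gives $D_U(x)^2=\xi^TM_1(x)\xi$ and $\Pi_U\nabla\Phi(x)=M_2(x)\xi$. Here $M_1(x)$ and $M_2(x)$ are positive definite operators on $U$ that depend smoothly on $x$. Hence $D_U=\|M_1^{1/2}\xi\|$ is Lipschitz on $K$, and

$$
C^{-1}\|\Pi_U\nabla\Phi\|\le D_U\le C\|\Pi_U\nabla\Phi\|\quad\text{on }K. \tag{18}
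$$

Since $\chi_U$ is constant along $U$, the derivative of $D_U$ in a direction $g\in U$ is $\nabla\Phi^Tg/(2D_U)$ wherever $D_U>0$.

Call a subspace spanned by a subset of $\mathcal G$ a *flat*. For each flat $U$ we construct a Lipschitz function $W_U$ on $K$ that satisfies $D_U\le W_U\le CD_U$ and has property (17) for $g\in\mathcal G\cap U$. The flat spanned by $\mathcal G$ then gives $W$. We use induction on $q=\dim U$, starting with $W_{\{0\}}=0$.

Let $S\subsetneq U$ be a flat, let $g\in(\mathcal G\cap U)\setminus S$, and put $S'=S+\mathbb Rg$. Equivalence of norms on $S'$ gives $\|\Pi_{S'}w\|\le C(\|\Pi_Sw\|+|g^Tw|)$ for all $w$. By (18) and the induction hypothesis, there is one constant $M\ge1$ such that, for all these $S$ and $g$,

$$
M\big(W_S+|\nabla\Phi^Tg|\big)\ge
\begin{cases}W_{S'}&\text{if }S'\ne U,\\ D_U&\text{if }S'=U.\end{cases} \tag{19}
$$

Let $\Lambda$ be a common Lipschitz constant of the functions $W_S$, $S\subsetneq U$. Put $\varepsilon_j=(4M)^{j-q}$ and $\lambda=1+(\Lambda+1)/\varepsilon_0\ge2$. Define

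$$
R_S=W_S+(\lambda-\varepsilon_{\dim S})D_U,\qquad W_U=\min_{S\subsetneq U}R_S,
$$

where the minimum is over flats. This function is Lipschitz, and $D_U\le W_U\le\lambda D_U$.

Take a segment $x+tg$, $0\le t\le\alpha$, as in the statement, with $g\in\mathcal G\cap U$. For $t<\alpha$, strict convexity gives $a=-\nabla\Phi(x+tg)^Tg>0$. So $D_U>0$ there, and its derivative in $t$ is $D_U'=-a/(2D_U)<0$.

For almost every $t$, all the functions involved are differentiable in $t$, and $W_U'=R_S'$ for a flat $S$ attaining the minimum. It suffices to show that $R_S'\le-1$ at such a point.

If $g\in S$, the induction hypothesis, applied to subsegments, gives $W_S'\le-1$. Hence $R_S'\le-1$.

If $g\notin S$, let $j=\dim S$ and $S'=S+\mathbb Rg$. From $R_S\le R_{\{0\}}$ we get $W_S\le\varepsilon_jD_U$. The right side of (19) is at least $(\varepsilon_{j+1}-\varepsilon_j)D_U$. For $S'\ne U$ this follows from $R_S\le R_{S'}$, and for $S'=U$ it follows from $\varepsilon_{j+1}=1$. Therefore

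$$
(4M-1)\varepsilon_jD_U\le M(\varepsilon_jD_U+a),
$$

so $a\ge2\varepsilon_0D_U$. Thus $D_U'\le-\varepsilon_0$, and $R_S'\le\Lambda-(\lambda-1)\varepsilon_0=-1$. □

Let $x_Q=\chi_V(x^*)$. This is the unique minimizer of $\Phi$ on the relative interior of the primal optimal set; for $Q=0$ it is the analytic center. We can now prove the main result.

**Theorem 2.** *Let $Q\succeq0$ and let Assumption A hold. Let $\mu_k>0$ be nonincreasing with limit $0$, and let $\{P_k\}$ be polytopal. For every $x^0\in\mathbb R^n$, the regularized central sequence has the following properties.*

1. *It has finite length:*
$$
\sum_{k\ge2}\|(x^k,y^k,z^k)-(x^{k-1},y^{k-1},z^{k-1})\|<\infty.
$$
2. *Its limit is a strictly complementary solution $(x^\infty,y^*,z^*)$ of (1), where $(y^*,z^*)$ is the analytic center of the dual optimal set.*
3. *$\|(y^k,z^k)-(y^*,z^*)\|=O(\mu_{k-1})$ and $f(x^k)=\mu_k\big(|\mathcal N|+O(\mu_{k-1})\big)$.*
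4. *If $\sum_k\mu_k/(\mu_k+\|P_k\|)=\infty$, then $x^\infty=x_Q$.*

*Proof.* Take $\mathcal G$ from Lemma 2, $K$ from Proposition 3, and $W$ from Lemma 3. All points $x^{k,l}$ lie in the box $K$. Adding (17) over the moves of step $k$ gives $\sum_l\alpha_l\le W(x^{k-1}+d^k)-W(x^k)$. Since $W$ is Lipschitz,

$$
\|\Delta^k\|\le W(x^{k-1})-W(x^k)+C\|d^k\|. \tag{20}
$$

The gradient of $\Phi$ is bounded and Lipschitz on $K$, and $\|r^k\|\le\beta\|\Delta^k\|$. Hence

$$
\|\sigma^k-\sigma^{k-1}\|\le C\big(\delta_k+\|\Delta^k\|+\|\Delta^{k-1}\|\big). \tag{21}
$$

By Lemma 2 and (12), $\|d^k\|\le C\delta_k+C\mu_k(\|\Delta^k\|+\|\Delta^{k-1}\|)$. As $\mu_k\to0$, inequality (20) becomes, for large $k$,

$$
\|\Delta^k\|\le W(x^{k-1})-W(x^k)+C\delta_k+\tfrac14\big(\|\Delta^k\|+\|\Delta^{k-1}\|\big).
$$

Sum over a finite range of $k$ and absorb the last term into the left side. Since $W\ge0$ and $\sum_k\delta_k<\infty$, we get $\sum_k\|\Delta^k\|<\infty$.

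Now $z^k_{\mathcal N}$ has finite length by (12) and (21). So does $z_i^k=\mu_k/x_i^k$ for $i\in\mathcal B$, by Proposition 3. Since $\sum_k\|r^k\|<\infty$ and

$$
A^Ty^k=c+\mu_kQx^k+r^k-z^k, \tag{22}
$$

the same holds for $y^k$. This proves property 1.

The limit $x^\infty$ is feasible and belongs to $K$, so $x^\infty_{\mathcal B}>0$. Proposition 2 and (22) give $x^\infty_{\mathcal N}=0$ and $(y^k,z^k)\to(y^*,z^*)$. This proves property 2.

Lemma 2 and Proposition 3 give $\|r^k\|\le C(\|\Delta^k_{\mathcal N}\|+\mu_k)\le C\mu_{k-1}$. Property 3 then follows from (11), (22) and $f(x^k)=\mu_k\sum_{i\in\mathcal N}z_i^*/z_i^k$.

Finally, (8) gives $\mu_k\Pi_V\nabla\Phi(x^k)=-\Pi_Vr^k$. Therefore

$$
\sum_k\frac{\mu_k}{\mu_k+\|P_k\|}\,\|\Pi_V\nabla\Phi(x^k)\|\le\sum_k\|\Delta^k\|<\infty.
$$

Under the hypothesis of property 4, this forces $\Pi_V\nabla\Phi(x^\infty)=0$, that is, $x^\infty=x_Q$. □

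Some hypothesis is needed in property 4. If $c=0$, $P_k=I$ and $x^0$ is strictly feasible, then $F(x^k)\le F(x^0)$ and $\|\Delta^k\|\le\mu_k\|\nabla F(x^k)\|$. So $x^\infty$ is close to $x^0$ when $\sum_k\mu_k$ is small.

The case $P_k=0$ recovers the theorem of [3], with an explicit limit and rate. For separable barriers, descriptions of the primal limit of this kind are already known [13].

**Corollary 1.** *Under Assumption A, $(x(\mu),y(\mu),z(\mu))=(x_Q,y^*,z^*)+O(\mu)$ as $\mu\to0$.*

*Proof.* With $P_k=0$ we have $\rho_k=\mu_k$. By (11) and (22), the ratio $\|(y(\mu),z(\mu))-(y^*,z^*)\|/\mu$ is bounded along every sequence decreasing to $0$. It is therefore bounded as $\mu\to0$, and $x_{\mathcal N}(\mu)=O(\mu)$.

Let $T$ be as in Proposition 2. Then $x(\mu)-x_Q-Tx_{\mathcal N}(\mu)\in V$, and $\Pi_V\nabla\Phi(x(\mu))=0$ by (8). For small $\mu$ this means that $x(\mu)=\chi_V(x_Q+Tx_{\mathcal N}(\mu))$. Since $\chi_V$ is smooth and fixes $x_Q$, the result follows. □

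## 4. Divergence for sets that are not polytopal

We first show that the failure of a bounded set to be polytopal can be detected by a single vector.

**Lemma 4.** *A set $\mathcal P$ of positive semidefinite matrices of a given order is polytopal if and only if it is bounded and for every vector $v$ there is a constant $C_v$ such that*

$$
\|Pv\|\le C_v\,v^TPv\qquad\text{for all }P\in\mathcal P. \tag{23}
$$

*Proof.* If $\mathcal P$ is polytopal, its members have the form $\sum_jp_jv_jv_j^T$, with $p_j\ge0$ and finitely many fixed unit vectors $v_j$. Then $\|Pv\|\le\sum_jp_j|v_j^Tv|$. So (23) holds with any $C_v$ that exceeds $1/|v_j^Tv|$ whenever $v_j^Tv\ne0$.

Conversely, fix the constants $C_v$. Let $\mathcal K$ be the closed cone of all $P\succeq0$ that satisfy the inequality in (23) for every $v$. We show, by induction on the order, that $\mathcal K$ lies in a cone generated by finitely many positive semidefinite matrices. This suffices, because a bound on the trace cuts a polytope out of such a cone.

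Order one is trivial. By compactness of the trace-one section of $\mathcal K$, it is enough to cover a neighborhood in $\mathcal K$ of each nonzero $\bar P\in\mathcal K$. If $\bar P\succ0$, it is interior to a simplex of positive definite matrices. Otherwise, in a suitable orthonormal basis, write $\bar P$ and a general $P\in\mathcal K$ as

$$
\bar P=\begin{pmatrix}\bar P_{11}&0\\0&0\end{pmatrix},\qquad
P=\begin{pmatrix}P_{11}&P_{12}\\P_{12}^T&P_{22}\end{pmatrix},
$$

where $\bar P_{11}\succ0$ has order $n_1\ge1$. Taking $v=(0,w)$ in (23) gives

$$
\max\{\|P_{12}w\|,\|P_{22}w\|\}\le C_{(0,w)}\,w^TP_{22}w. \tag{24}
$$

By induction, $P_{22}=\sum_jh_jw_jw_j^T$, with $h_j\ge0$ and finitely many fixed unit vectors $w_j$. We may assume that the $w_j$ span their space. The hyperplanes $w_j^\perp$ then divide it into finitely many pointed polyhedral cones. For the finitely many unit generators $w$ of their extreme rays, (24) gives

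$$
\|P_{12}w\|_\infty\le C\sum_jh_j|w_j^Tw|, \tag{25}
$$

with $C$ independent of $P$. On each cone the right side of (25) is linear and the left side is sublinear. Hence (25) holds for all $w$.

The right side of (25) is the support function of the compact convex set $\sum_j[-C,C]\,h_jw_j$. Every row of $P_{12}$ therefore belongs to this set. Thus $P_{12}=\sum_jh_ja_jw_j^T$ with $a_j\in[-C,C]^{n_1}$. Write $a_j=\sum_l\theta_{jl}\bar a_l$ as a convex combination of the vertices $\bar a_l$ of this cube. Then

$$
P=\sum_{j,l}h_j\theta_{jl}\begin{pmatrix}\bar a_l\\w_j\end{pmatrix}\begin{pmatrix}\bar a_l\\w_j\end{pmatrix}^T+\begin{pmatrix}H&0\\0&0\end{pmatrix},
\qquad\|H-P_{11}\|\le n_1C^2\operatorname{tr}P_{22}.
$$

For $P$ near $\bar P$, the matrix $H$ lies in a fixed simplex of positive definite matrices around $\bar P_{11}$. This gives the required finite set of generators. □

For instance, a bounded set of positive definite matrices with bounded condition numbers satisfies (23). Bounded sets of diagonally dominant positive semidefinite matrices are also polytopal: take as $v_j$ the coordinate vectors and their normalized pairwise sums and differences. On the other hand, the positive definite matrices

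$$
\varepsilon\begin{pmatrix}1&\varepsilon\\ \varepsilon&2\varepsilon^2\end{pmatrix},\qquad0<\varepsilon<1,
$$

violate (23) at $v=(0,1)$.

**Theorem 3.** *Let $\mathcal P$ be a set of positive semidefinite matrices of order $n_0$ that is not polytopal. There is a strictly feasible primal problem (1), with $n=n_0+4$ and a bounded feasible set, that has the following property. For every $Q\succeq0$ and $x^0$, there are nonincreasing parameters $\mu_k\to0$ and matrices $P_k\in\{\operatorname{diag}(P,0):P\in\mathcal P\}$ whose regularized central sequence does not converge.*

*If $\mathcal P$ is bounded, one can arrange that $x^k$ itself diverges and has a limit point that belongs to no strictly complementary solution.*

*Proof.* For vectors $v,w\in\mathbb R^{n_0}$ to be chosen, consider

$$
\min\ s\quad\text{s. to}\quad \xi-sw-tv=\xi^0,\quad s+s'=1,\quad t+t'=1,\quad x=(\xi,s,s',t,t')\ge0. \tag{26}
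$$

Take $\xi^0$ so large that $\xi>0$ for all $(s,t)\in[0,1]^2$. The feasible set is then parametrized by this square, and Assumption A holds. The optimal set is the edge $s=0$. Only the variable $s$ belongs to $\mathcal N$, and $z_s^*=1$. By Corollary 1, along the path we have $s(\mu)/\mu\to1$ and $t(\mu)\to t_Q\in(0,1)$.

A *trial* $(\mu,\mu',P)$, with $0<\mu'\le\mu$ and $P\in\mathcal P$, is one step (4) from $\bar x=x(\mu)$ with parameter $\mu'$ and matrix $\operatorname{diag}(P,0)$. Its outcome minimizes $\psi+\mu'F$ on the open square, where

$$
\psi(s,t)=s+\tfrac12\big\|P^{1/2}\big((s-s(\mu))w+(t-t(\mu))v\big)\big\|^2.
$$

We first explain how to assemble trials into a sequence. Suppose that one value $\mu$ and one matrix of $\mathcal P$ are used repeatedly. Inequality (10), which uses only convexity, keeps the points in a compact level set of $f+\mu F$ and forces $r^k\to0$. Every limit point then minimizes $f+\mu F$, so $(x^k,z^k)\to(x(\mu),z(\mu))$.

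Now take trials $(\eta_l,\eta_l',P^{(l)})$ with $\eta_l\to0$, and pass to a subsequence with $\eta_{l+1}\le\eta_l'$. In phase $l$, repeat the parameter $\eta_l$ with the matrix $P^{(l)}$ many times, and then make one step with $\eta_l'$ and $P^{(l)}$. By the preceding paragraph and the continuity in Theorem 1, enough repetitions put the last two pairs $(x,z)$ of the phase within $1/l$ of $(x(\eta_l),z(\eta_l))$ and of the outcome of the trial, respectively.

The resulting parameters are nonincreasing and tend to $0$, and $(x_Q,z^*)$ is a limit point of $(x^k,z^k)$. It remains to find trials whose outcomes stay away from this point.

*Suppose that $\mathcal P$ is unbounded.* Some diagonal entry $P_{ii}$ is unbounded on $\mathcal P$. Let $w$ be the $i$th coordinate vector, and let $v=0$ and $\mu'=\mu/2$. For fixed $\mu$, comparison with the point $x(\mu)$ shows that $P_{ii}(s-s(\mu))^2$ is bounded at the outcome, uniformly in $P$.

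As $P_{ii}\to\infty$, the outcome therefore satisfies $z_s=\mu'/s\to\mu/(2s(\mu))$. So there are trials with $\mu\to0$ and $z_s\to\frac12\ne z_s^*$.

*Suppose that $\mathcal P$ is bounded.* By Lemma 4, (23) fails for some $v$. Since $v^TPv=0$ implies $Pv=0$, there is a signed coordinate vector $w$ such that $w^TPv/v^TPv$ is unbounded above on $\{P\in\mathcal P:v^TPv>0\}$.

Take $\mu$ so small that $s(\mu)\,w^TPw<1$ for all $P\in\mathcal P$. Then choose $P\in\mathcal P$ with $s(\mu)\,w^TPv>v^TPv>0$. At the vertex $(s,t)=(0,1)$,

$$
\begin{aligned}
\partial_s\psi&=1-s(\mu)\,w^TPw+(1-t(\mu))\,w^TPv>0,\\
\partial_t\psi&=-s(\mu)\,w^TPv+(1-t(\mu))\,v^TPv<0.
\end{aligned}
$$

By convexity, this vertex is the unique minimizer of $\psi$ on the square. The function $F$ is finite and bounded below on the open square, so the outcome tends to the vertex as $\mu'\to0$.

Hence there are trials with $\mu\to0$ whose primal outcomes tend to $(0,1)$. The assembled sequence has both $(0,t_Q)$ and $(0,1)$ as primal limit points. At the latter, the variable $t'$ vanishes although it belongs to $\mathcal B$, so this point is not part of any strictly complementary solution. □

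Padding with zeros keeps a polytopal set polytopal. Theorems 2 and 3 therefore combine into the announced criterion.

**Corollary 2.** *Let $\mathcal P$ be a set of positive semidefinite matrices of order $n_0$. Consider all regularized central sequences with nonincreasing $\mu_k\to0$ and $P_k\in\{\operatorname{diag}(P,0):P\in\mathcal P\}$, for all problems (1) with $n\ge n_0$ and all $Q\succeq0$ that satisfy Assumption A. The following are equivalent.*

1. *All these sequences converge.*
2. *All these sequences have finite length and converge to strictly complementary solutions.*
3. *$\mathcal P$ is polytopal.*

## References

[1] A. Altman, J. Gondzio, Regularized symmetric indefinite systems in interior point methods for linear and quadratic optimization, Optimization Methods and Software 11 (1999) 275–302.

[2] F. Alvarez, R. Cominetti, Primal and dual convergence of a proximal point exponential penalty method for linear programming, Mathematical Programming 93 (2002) 87–96.

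[3] J. Castro, J. Cuesta, Existence, uniqueness, and convergence of the regularized primal-dual central path, Operations Research Letters 38 (2010) 366–371.

[4] J. Castro, J. Cuesta, Quadratic regularizations in an interior-point method for primal block-angular problems, Mathematical Programming 130 (2011) 415–445.

[5] E. Chouzenoux, M.-C. Corbineau, J.-C. Pesquet, A proximal interior point algorithm with applications to image processing, Journal of Mathematical Imaging and Vision 62 (2020) 919–940.

[6] S. Cipolla, J. Gondzio, Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques, arXiv:2205.01775 (2022).

[7] P.L. Combettes, B.C. Vũ, Variable metric forward-backward splitting with applications to monotone inclusions in duality, Optimization 63 (2014) 1289–1318.

[8] R. Cominetti, Coupling the proximal point algorithm with approximation methods, Journal of Optimization Theory and Applications 95 (1997) 581–600.

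[9] A. Forsgren, G. Sporre, On weighted linear least-squares problems related to interior methods for convex quadratic programming, SIAM Journal on Matrix Analysis and Applications 23 (2001) 42–56.

[10] P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for KL functions, arXiv:1405.1357 (2014).

[11] O. Güler, Y. Ye, Convergence behavior of interior-point algorithms, Mathematical Programming 60 (1993) 215–228.

[12] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, preprint (2019).

[13] A.N. Iusem, B.F. Svaiter, J.X. da Cruz Neto, Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds, SIAM Journal on Control and Optimization 37 (1999) 566–588.

[14] S. Pougkakiotis, J. Gondzio, Dynamic non-diagonal regularization in interior point methods for linear and convex quadratic programming, arXiv:1902.04834 (2019).

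[15] S. Pougkakiotis, J. Gondzio, An interior point-proximal method of multipliers for convex quadratic programming, arXiv:1904.10369 (2019).

[16] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, 104–127.

[17] R. Setiono, Interior proximal point algorithm for linear programs, Journal of Optimization Theory and Applications 74 (1992) 425–444.
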